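# In High-Dimensional Regression, the Effective Rank Decides Whether an Ignorable Prior Can Remove Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linero (2024) computed the asymptotic bias of a treatment effect estimate under the ridge prior when the number of confounders $P$ is proportional to the sample size $N$. That calculation leaves open whether the fault lies with ridge regression or with Bayesian ignorability. We answer this question in the same model, assuming only that the prior gives at least exponentially small mass to a bounded set. With a flat prior on the effect, the posterior concentrates on an explicit interval of biases whatever the prior on the confounder coefficients, and every interior point of the interval is attained. Its lower endpoint also bounds the worst-case error of arbitrary joint priors. The resulting threshold is sharp. If the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ of the confounders asymptotically exceeds $N$, no such prior is consistent. If it falls below $N$, an explicit ignorable prior is consistent, even for some designs in which every log-concave prior fails.

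## 1 Introduction

A Bayesian analysis of an observational study involves an outcome model and an exposure model. Let $A_i$ be the exposure, $Y_i(a)$ the potential outcomes, and $X_i$ the confounders. Following Rubin (1976) and Linero (2024), the exposure model is *ignorable* under two conditions.

- **IG.1** Given $X_i$, the exposure is independent of the potential outcomes.
- **IG.2** The parameters of the two models are independent under the prior.

The posterior of the outcome parameters can then be computed without the exposure model.

Robins and Ritov (1997) and Ritov et al. (2014) showed that this convenience is costly in nonparametric problems. In linear models, Hahn et al. (2018) observed that shrinkage reintroduces confounding. Theorem 1 of Linero (2024) gives the limiting bias of the ridge prior when $P/N\to r$. DiTraglia and Liu (2025) find a bias of order $P/N$ for the same prior when $P$ grows more slowly, and propose a non-ignorable alternative.

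These linear-model calculations rely on Gaussian conjugacy. Work on misspecified posteriors with $P\asymp N$ also restricts the prior. For example, Barbier et al. (2021) take it to be Gaussian, and Sáenz and Sur (2026) take it to be a strongly log-concave product. These results do not tell us whether a horseshoe, a spike-and-slab, or a purpose-built ignorable prior could remove the bias. We establish three facts.

1. Linero's formula for one family of priors extends to a sharp range of biases for all priors satisfying a weak mass condition (Theorems 1 and 3). No independence, symmetry, tail, or convexity assumption is made.
2. An informative prior on the treatment effect, even one that depends on the other coefficients, cannot improve the worst-case error (Theorem 2).
3. Consistency under IG.2 is governed by the effective rank of the confounders, whereas the bound for log-concave priors is governed by the eigenvalues beyond the $N$th (Section 4).

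### 1.1 Notation

The data $\mathcal D$ consist of $\mathbf Y,\mathbf A\in\mathbb R^N$ and $\mathbf X\in\mathbb R^{N\times P}$. We write $\Pi$ for the prior and $\Pi(\cdot\mid\mathcal D)$ for the posterior. The operator $\mathbb E$ averages over the data generating process. The Euclidean and operator norms are both written $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. Positive constants $c,C$ do not depend on $N$ and may change between lines.

### 1.2 The Regression Problem

We use the high-dimensional asymptotics (HDA) and random effects model (REM) which Linero adapted from Dobriban and Wager (2018).

- **HDA.1** The $X_i$ are iid $\operatorname{Normal}(0,\Sigma)$.
- **HDA.2** $P/N\to r\in(0,\infty)$.
- **HDA.3** The eigenvalues $\lambda_1\ge\dots\ge\lambda_P>0$ of $\Sigma$ are uniformly bounded. Their empirical distribution converges to a law $H$ with mean $\widetilde\lambda>0$ and second moment $\bar\lambda^2$.
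- **REM.1** $\phi\sim\operatorname{Normal}(0,\tau^2I/P)$, with $\tau>0$.
- **REM.2** Given $\phi$, $\beta_0\sim\operatorname{Normal}(\omega_0\phi,\tau^2I/P)$.
- **REM.3** $\mathbf A=\mathbf X\phi+\nu$ and $\mathbf Y=\mathbf X\beta_0+\gamma_0\mathbf A+\xi$, where $\nu,\xi\sim\operatorname{Normal}(0,I)$, and $\mathbf X$, $(\beta_0,\phi)$, $\nu$, $\xi$ are independent.

The boundedness and positivity requirements in HDA.3 are additions to Linero's conditions. HDA and REM are in force throughout.

The analyst uses the likelihood $\exp(-\|\mathbf Y-\gamma\mathbf A-\mathbf X\beta\|^2/2)$. An *ignorable prior* is either a probability measure $\Pi$ on $(\gamma,\beta)$, or the product of a flat prior on $\gamma$ and a probability measure $\pi$ on $\beta$. It may depend on $N$ and $\Sigma$, but not on the data or the realized $(\beta_0,\phi)$. We impose one prior mass condition.

- **PM** For some $K<\infty$ and all large $N$, $\ \Pi(|\gamma|\le K,\ \beta^\top\Sigma\beta\le K^2)\ge e^{-KN}$.

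With a flat prior on $\gamma$, PM holds whenever $\beta^\top\Sigma\beta$ is tight under $\pi$, as in Linero's theorem. It also holds for spike-and-slab priors with inclusion probability bounded away from one, and for ridge, lasso, and horseshoe priors with a half-Cauchy global scale.

## 2 The Bias Left by an Ignorable Prior

All of the biases we encounter have the form
$$B(k)=\omega_0\frac{\tau^2k}{1+\tau^2k},\qquad 1+\tau^2k>0,$$
where $k$ measures the confounder variance left unadjusted. Making no adjustment gives the selection bias $B(\widetilde\lambda)$. Linero's theorem says that the prior $\beta\sim\operatorname{Normal}\{0,I/(N\lambda_0)\}$ gives $B(k)$ with $k=\{1/v(-\lambda_0)-\lambda_0\}/r$. Here $v$ is the limiting Stieltjes transform of $\mathbf X\mathbf X^\top/N$.

To describe how small $k$ can be, put
$$\mathcal C_N=\Big\{\delta\in[0,\infty)^P:\ \sum_j\delta_j\le N,\ \sum_j\delta_j^2\le N\Big\},$$
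$$\kappa=\lim_{N\to\infty}\ \min_{\delta\in\mathcal C_N}\frac1P\sum_j\lambda_j(1-\delta_j),\qquad \kappa_{\rm lc}=\lim_{N\to\infty}\frac1P\sum_{j>N}\lambda_j=\int_0^{(1-1/r)_+}H^{-1}(u)\,du .$$
One can read $\delta_j$ as the degrees of freedom spent on the $j$th principal component. Degrees of freedom play a similar role in debiasing the lasso (Bellec and Zhang, 2022). Taking $\delta_j=1\{j\le N\}$ shows that $\kappa\le\kappa_{\rm lc}<\widetilde\lambda$. Proofs of all results are in the Supplementary Material.

**Proposition 1.** *The limit $\kappa$ exists, has the same sign as $r\widetilde\lambda^2-\bar\lambda^2$, and equals*
$$\kappa=\widetilde\lambda-\min_{t\ge0}\Big[\frac tr+\Big\{\frac1r\int(x-t)_+^2\,H(dx)\Big\}^{1/2}\Big].\tag{1}$$

### 2.1 Asymptotics for Arbitrary Priors on the Coefficients

Changing the sign of $\mathbf A$ changes the sign of $\omega_0$, so we may take $\omega_0\ge0$.

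**Theorem 1.** *Let $\omega_0\ge0$ and $1+\tau^2\kappa>0$. Give $\gamma$ a flat prior and $\beta$ any prior $\pi$ such that PM holds. For $\varepsilon>0$ let $I_\varepsilon=[B(\kappa)-\varepsilon,\ B(\widetilde\lambda)+\varepsilon]$. There is $c>0$ such that, for all large $N$,*
$$\mathbb E\,\Pi(\gamma-\gamma_0\notin I_\varepsilon\mid\mathcal D)\le e^{-cN}\qquad\text{and}\qquad\Pr(\widetilde\gamma-\gamma_0\notin I_\varepsilon)\le e^{-cN},$$
*where $\widetilde\gamma$ is the posterior mean. If $\pi$ is log-concave, $\kappa$ may be replaced by $\kappa_{\rm lc}$ in both the hypothesis and the conclusion.*

When $\kappa$ and $\omega_0$ are positive, the coverage of any equal-tailed credible interval of fixed level therefore tends to zero exponentially fast.

For $\Sigma=I$ and $r>1$, formula (1) gives $\kappa=1-1/r$. This is the limit of the ridge value as $\lambda_0\downarrow0$, so no prior satisfying PM improves on nearly unpenalized ridge regression. At $r=5$ and $\tau=1$ the interval is $[4\omega_0/9,\ \omega_0/2]$. At most one ninth of the selection bias can be removed.

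*Remark 1.* Some condition like PM is needed. If $r>1$ and $\pi=\operatorname{Normal}(0,\Sigma^{-1})$, the posterior of $\gamma$ is normal with precision $\mathbf A^\top(I+\mathbf X\Sigma^{-1}\mathbf X^\top)^{-1}\mathbf A=O_p(1)$. It does not concentrate on any bounded interval.

### 2.2 Informative Priors on the Treatment Effect

A point mass at $\gamma_0$ is consistent at $\gamma_0$. A result for general joint priors must therefore involve more than one data generating process, and two are enough.

**Theorem 2.** *Suppose $\kappa>0$. Fix $\bar\gamma\in\mathbb R$, $\omega>0$ and $0<D<\omega\tau^2\kappa/(1+\tau^2\kappa)$. Let $\mathbb E_\pm$ refer to REM with $(\gamma_0,\omega_0)=(\bar\gamma\mp D,\ \pm\omega)$. For every ignorable prior satisfying PM and every $\varepsilon>0$, there is $c>0$ such that, for all large $N$,*
$$\min_{\pm}\ \mathbb E_\pm\,\Pi(|\gamma-\gamma_0|\le D-\varepsilon\mid\mathcal D)\le e^{-cN}.$$

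*Remark 2.* The data do identify $\gamma_0$, as a moment estimator in the style of Dicker (2014) shows. Let $S=\mathbf X\mathbf X^\top/N$ and $U=I-S\operatorname{tr}(S)/\operatorname{tr}(S^2)$, so that $\operatorname{tr}(US)=0$. Given $\mathbf X$, the forms $\mathbf A^\top U(\mathbf Y-\gamma_0\mathbf A)$ and $\mathbf A^\top U\mathbf A$ have means $0$ and $\operatorname{tr}U$, and variances $O_p(N)$. Since $\operatorname{tr}U/N\to\bar\lambda^2/(\bar\lambda^2+r\widetilde\lambda^2)>0$, the ratio $\mathbf A^\top U\mathbf Y/\mathbf A^\top U\mathbf A$ is $\sqrt N$-consistent for every $r$.

### 2.3 Trading Signal for Noise

Both theorems follow from comparing marginal likelihoods without evaluating them. Write $\Sigma=\Gamma\Lambda\Gamma^\top$ and $Z=\mathbf X\Gamma\Lambda^{-1/2}$, a matrix of iid standard normals. From now on $\beta$ denotes the whitened coefficient $\Lambda^{1/2}\Gamma^\top\beta$. Define
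$$L(Z,y)=\log\int e^{-\|y-Z\beta\|^2/2}\,\pi(d\beta),\qquad\Psi(a,b)=\mathbb E\,L(Z,Z\theta+\sqrt b\,\xi),$$
where $\theta\sim\operatorname{Normal}(0,\operatorname{diag}a)$ is independent of $(Z,\xi)$. Let $F(s,b)=\Psi(s\lambda/P,b)$ with $\lambda=(\lambda_1,\dots,\lambda_P)$.

Under REM, the expected log marginal likelihood at $\gamma=\gamma_0+d$ is $F\{s(d),b(d)\}$, where
$$s(d)=\tau^2\{1+(\omega_0-d)^2\},\qquad b(d)=1+d^2 .$$
Moving $d$ from $0$ toward $\omega_0$ thus exchanges signal for noise. If one unit of signal costs as much as $k$ units of noise, the best choice is $d=B(k)$, because
$$b(d)+k\,s(d)=(1+\tau^2k)\{d-B(k)\}^2+\text{constant}.\tag{2}$$
The next result confines this rate of exchange to $[\kappa,\widetilde\lambda]$, uniformly in the prior.

**Proposition 2.** *Fix $K,\varepsilon>0$. There are $c>0$ and $N_0$ with the following property. For $N\ge N_0$, every probability measure $\pi$ on $\{\|\beta\|\le K\}$, and all $s,s'\in[0,K]$ and $b,b'\in[1,K]$, we have $F(s',b')\ge F(s,b)+cN$ in each of these cases:*

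*(a) $s'\ge s$ and $b'+\widetilde\lambda s'\le b+\widetilde\lambda s-\varepsilon$;*

*(b) $s'\le s$ and $b'+\kappa s'\le b+\kappa s-\varepsilon$;*

*(c) $\pi$ is log-concave and (b) holds with $\kappa_{\rm lc}$ in place of $\kappa$.*

The constraint $\sum_j\delta_j^2\le N$ enters the proof as a detection threshold. Below it, a random negative spike can be planted in the covariance of $Z$ while changing $L$ by only $o(N)$. We verify this with the second moment method, which Perry et al. (2018) developed for spiked Wishart models. Bandeira et al. (2020) used hidden negative spikes for a different purpose.

## 3 Specifying Priors Which Attain the Bounds

For $\delta$ in the interior of $\mathcal C_N$, set $T=N-\sum_j\delta_j$ and consider
$$\pi(d\beta)\propto\exp\Big(-\frac12\sum_jp_j\beta_j^2\Big)\,1\{\|\beta\|\le R\}\,d\beta,\qquad p_j=T\Big(\frac1{\delta_j}-1\Big).\tag{3}$$
This prior is proper and satisfies PM. If $\delta_j>1$ then $p_j<0$, and the prior pushes $\beta_j$ away from zero. Over-adjusting for the leading components can then offset under-adjusting for the rest. Negative ridge penalties are known to help prediction in anisotropic designs (Kobak et al., 2020; Wu and Xu, 2020; Zhao, 2026). Here they serve to cancel confounding.

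**Theorem 3.** *Let $k\in(\kappa,\widetilde\lambda)$, and let $\Theta$ be a compact set of values of $(\omega_0,\tau)$ on which $1+\tau^2k>0$. There are vectors $\delta=\delta^{(N)}$ and a constant $R$ with the following property. Under (3) and a flat prior on $\gamma$, for every $\gamma_0$ and every $(\omega_0,\tau)\in\Theta$,*
$$\int\{\gamma-\gamma_0-B(k)\}^2\ \Pi(d\gamma\mid\mathcal D)\to0\quad\text{in probability}.$$
*If $k>\kappa_{\rm lc}$, the prior can be taken log-concave.*

Consequently neither interval in Theorem 1 can be shortened, and the upper limit on $D$ in Theorem 2 cannot be raised.

## 4 Dependence Structure and Consistency

Let $P_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$, one of the effective ranks of Bartlett et al. (2020). Then $P_{\rm eff}/N\to r\widetilde\lambda^2/\bar\lambda^2$. Proposition 1, Theorem 2, and Theorem 3 with $k=0$ give the following.

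**Corollary 1.** *If $\lim P_{\rm eff}/N>1$, no ignorable prior satisfying PM has a consistent posterior for $\gamma$ under both processes of Theorem 2. If $\lim P_{\rm eff}/N<1$, then for every compact $\Theta$ some ignorable prior satisfying PM is consistent for all $\gamma_0$ and all $(\omega_0,\tau)\in\Theta$.*

Proposition 2 of Linero (2024) shows that independent ridge priors of equal scale give the selection bias a prior variance of about $1/P_{\rm eff}$. Ignorability thus becomes irreparable when this variance drops below $1/N$.

As an example, let $H$ be uniform on $[0,2]$. Then $\kappa_{\rm lc}=(1-1/r)_+^2$, while $\kappa$ changes sign at $r=4/3$. Suppose $1<r<4/3$, $\omega_0\ne0$, and $\gamma$ has a flat prior. Every log-concave prior satisfying PM is then inconsistent, including ridge and lasso priors with fixed scale. A prior of the form (3) is consistent, although $P>N$.

## 5 Discussion

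When the effective rank exceeds the sample size, replacing ridge regression by a more elaborate shrinkage prior does not cure the bias. Within the priors considered here, one must give up IG.2, as Hahn et al. (2018) and Linero (2024) recommend. Below the threshold, (3) shows that ignorability is not itself the obstacle. That prior requires knowledge of $\Sigma$ and is unlikely to describe anyone's beliefs, so its main role is to establish sharpness.

We have not settled consistency at the boundary $\kappa=0$, or for priors that violate PM or depend on $\mathbf X$. Like Linero's theorem, our results take the error variance as known. The proofs also use the normality of the design.

## References

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*. arXiv:1902.07324.

Barbier, J., Chen, W.-K., Panchenko, D., and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

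Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*, 117.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101.

DiTraglia, F. J. and Liu, L. (2025). Bayesian double machine learning for causal inference. arXiv:2508.12688.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 46.

Hahn, P. R., Carvalho, C. M., Puelz, D., and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Analysis*, 13.

Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21.

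Linero, A. R. (2024). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *JASA*, 119, 2785–2798. Result numbers refer to arXiv:2111.05137 (2021).

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 46.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science*, 29.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

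Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800.

Zhao, P. (2026). Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.

# Supplementary Material

## S.1 Proof of Proposition 1

Let $\delta^*$ maximize $\lambda^\top\delta$ over $\mathcal C_N$, with value $V_N\le N\lambda_1$. Slater's condition holds, so there are multipliers $t_0,\sigma\ge0$ and $\zeta\in[0,\infty)^P$ with $\lambda+\zeta=t_0\mathbf 1+\sigma\delta^*$. Complementary slackness gives
$$\zeta_j=(t_0-\lambda_j)_+,\qquad\sigma\delta_j^*=(\lambda_j-t_0)_+,\qquad V_N=N(t_0+\sigma).\tag{S.1}$$
In particular $t_0,\sigma\le\lambda_1$.

For $t\ge0$, Cauchy–Schwarz gives $V_N\le Nt+\sqrt N\,\|(\lambda-t\mathbf 1)_+\|$, with equality at $t_0$. After division by $P$, the right side converges uniformly on bounded intervals to the bracket $m(t)$ in (1). This proves (1).

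If $r\widetilde\lambda^2>\bar\lambda^2$, then $\kappa\ge\widetilde\lambda-m(0)=\widetilde\lambda-(\bar\lambda^2/r)^{1/2}>0$. Otherwise the convex function $m$ has $m'(0+)=1/r-\widetilde\lambda/(r\bar\lambda^2)^{1/2}\ge0$. Then $\kappa=\widetilde\lambda-(\bar\lambda^2/r)^{1/2}$, which has the stated sign. ∎

## S.2 Proof of Proposition 2

In this section $\pi$ is any probability measure on $\{\|\beta\|\le K\}$. Every pair $(a,b)$ at which $\Psi$ is evaluated is assumed to satisfy $0\le a_j\le K/N$ and $1/K\le b\le K$. Constants and $o(N)$ terms are uniform over these choices.

Put $v=\theta-\beta$ and $\rho=Zv+\sqrt b\,\xi$. Brackets $\langle\cdot\rangle$ denote an average over $\beta$ under the measure proportional to the integrand at hand, usually $e^{-\|\rho\|^2/2}\pi(d\beta)$. Since $\pi$ has bounded support, all functions differentiated below have derivatives of polynomial growth. This justifies Gaussian integration by parts. Note that $L\le0$, $\mathbb EL^2\le CN^2$ and $\mathbb E\langle\|\rho\|^2\rangle\le CN$.

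**Lemma S.1.** *For $0<t\le1$, $\ \Pr\{|L(Z,Z\theta+\sqrt b\,\xi)-\Psi(a,b)|>tN\}\le Ce^{-ct^2N}$.*

*Proof.* Write $\theta_j=\sqrt{a_j}\,g_j$ with $g$ standard normal. The convex set $\{\|Z\|,\|\xi\|,\|g\|\le C\sqrt N\}$ has probability at least $1-e^{-N}$. The gradients of $L$ in $Z$, $\xi$ and $g$ are $-\langle\rho v^\top\rangle$, $-\sqrt b\langle\rho\rangle$ and $-\operatorname{diag}(a)^{1/2}Z^\top\langle\rho\rangle$. On this set their Euclidean (Frobenius) norms are at most $C\sqrt N$.

Extend $L$ from the set to a $C\sqrt N$-Lipschitz function and apply Gaussian concentration. By Cauchy–Schwarz, the extension changes the mean by $O(Ne^{-N/2})$. ∎

The next lemma says that extra noise is harmful, even when its amplitude depends on $\beta$.

**Lemma S.2.** *Let $G\in\mathbb R^{N\times(P+1)}$ and $\xi'\in\mathbb R^N$ have iid standard normal entries. Let $w(\beta)\in\mathbb R^{P+1}$ and $\ell(\beta)\in\mathbb R$ satisfy $0<\|w\|\le W$ and $0\le\ell_0\le|\ell|\le W$, where $W\ge1$. Then $f(t)=\mathbb E\log\int e^{-\|Gw+t\ell\xi'\|^2/2}d\pi$ satisfies*
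$$f(1)\le f(0)-\frac{N\ell_0^2}{8W^2}+CW^2\log N .$$
*In particular, for $b'\le b$,*
$$\Psi(a,b)\le\Psi(a,b')-cN(b-b')+C\log N.\tag{S.2}$$

*Proof.* Condition on $\xi'$ and rotate it onto the first axis. Let $g$ be the first row of $G$, and put $x=g^\top w$, $m=t\ell\|\xi'\|$ and $y=x+m$. Then $tf'(t)=-\mathbb E\langle my\rangle$.

Set $\chi=y+x/\|w\|^2$ and $\psi=2\chi-y$. Integration by parts in $g$ gives
$$\mathbb E\langle\psi x\rangle=\mathbb E\operatorname{div}_g\langle\psi w\rangle=\mathbb E\big[\langle\|w\|^2+2\rangle-\langle\psi y\|w\|^2\rangle+\langle\psi w\rangle^\top\langle yw\rangle\big].$$
The last term equals $\|\langle\chi w\rangle\|^2-\|\langle(\chi-y)w\rangle\|^2$, which is at most $\langle\chi^2\|w\|^2\rangle$. Since $x+y\|w\|^2=\chi\|w\|^2$ and $(\psi-\chi)\|w\|^2=x$, we obtain $\mathbb E\langle x\chi\rangle\le W^2+2$.

Now $my=y^2+x^2/\|w\|^2-x\chi$. By Cauchy–Schwarz, $m^2=(y-x)^2\le(1+\|w\|^2)(y^2+x^2/\|w\|^2)$. Hence
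$$tf'(t)\le-\frac{t^2N\ell_0^2}{1+W^2}+W^2+2 .$$
Divide by $t$ and integrate over $[1/N,1]$. On $[0,1/N]$ use $|f'|\le CNW^2$. This gives the first claim.

For (S.2), condition on $\theta$ and take $w=(v,\sqrt{b'})$, $\ell=\sqrt{b-b'}$ and $W^2=C(1+\|\theta\|^2)$. Then average, using $\mathbb EW^{-2}\ge1/\mathbb EW^2\ge c$. ∎

The next three lemmas correspond to the three constraints defining $\mathcal C_N$.

**Lemma S.3.** *For $\alpha\in[0,\infty)^P$, $\ \Psi(a,b+\|\alpha\|_1)\le\Psi(a+\alpha,b)+C\sqrt N$.*

*Proof.* Let $\theta'\sim\operatorname{Normal}(0,\operatorname{diag}\alpha)$ be the extra signal. Put $b_1=b+\|\theta'\|^2$ and $\bar b=b+\|\alpha\|_1$. Comparing covariances given $\theta'$ shows that $(Z,\ Z\theta'+\sqrt b\,\xi)$ has the law of
$$\Big(Z(I-h\theta'\theta'^\top)+\xi\theta'^\top/\sqrt{b_1},\ \ \sqrt{b_1}\,\xi\Big),\qquad h=\frac1{b_1+\sqrt{bb_1}} .$$
The residual for $\Psi(a+\alpha,b)$ can therefore be written $\rho^*+e$, where
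$$\rho^*=Zv+\sqrt{\bar b}\,\xi,\qquad e=(\sqrt{b_1}-\sqrt{\bar b})\,\xi+(v^\top\theta')\big(\xi/\sqrt{b_1}-hZ\theta'\big).$$

The average $\langle\cdot\rangle_*$ defined by $\rho^*$ does not involve $\theta'$. We have $\operatorname{Var}(b_1)\le C/N$, $\mathbb E_{\theta'}(v^\top\theta')^2\le K\|v\|^2/N$ and $h\|\theta'\|\le C$. Thus $\mathbb E\langle\|e\|^2\rangle_*\le C$. The Jensen and Cauchy–Schwarz inequalities give
$$\Psi(a+\alpha,b)-\Psi(a,\bar b)\ge-\mathbb E\langle e^\top\rho^*+\|e\|^2/2\rangle_*\ge-C\sqrt N.\qquad∎$$

**Lemma S.4.** *For $t\ge0$, $\ \Psi(a+t\mathbf 1,b)\le\Psi\{a,b+(P-N)t\}+C$.*

*Proof.* Let $\partial_{\mathbf 1}=\sum_j\partial/\partial a_j$. Given $Z$, the response is normal with covariance $Z\operatorname{diag}(a)Z^\top+bI$. Differentiating in this covariance, and then integrating by parts twice in $\xi$, gives
$$2b\,\partial_{\mathbf 1}\Psi=\mathbb E\big[L\,\{\|Z^\top\xi\|^2-\operatorname{tr}ZZ^\top\}\big],\qquad2b\,\partial_b\Psi=\mathbb E\big[L\,(\|\xi\|^2-N)\big].$$
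Direct differentiation also gives $2b\,\partial_b\Psi=-\sqrt b\,\mathbb E\langle\xi^\top\rho\rangle$.

The vector field $V=(\xi\xi^\top-I)Z$ has $\operatorname{tr}(Z^\top V)=\|Z^\top\xi\|^2-\operatorname{tr}ZZ^\top$ and $\operatorname{div}_ZV=P(\|\xi\|^2-N)$. Integration by parts in $Z$ yields
$$2b\,\partial_{\mathbf 1}\Psi=2bP\,\partial_b\Psi-\mathbb E\langle\rho^\top(\xi\xi^\top-I)Zv\rangle .$$
Substituting $Zv=\rho-\sqrt b\,\xi$, we find
$$2b\{\partial_{\mathbf 1}-(P-N)\partial_b\}\Psi=\mathbb E\big\langle\|\rho\|^2-(\xi^\top\rho)^2+\sqrt b\,(\|\xi\|^2-N-1)\,\xi^\top\rho\big\rangle .$$
Completing the square bounds the right side by $\mathbb E\langle\|\rho\|^2\rangle+b(2N+1)/4\le CN$. Integrate along the segment joining the two pairs, and use $t\le K/N$. ∎

**Lemma S.5.** *Let $K\ge\delta_1\ge\dots\ge\delta_P\ge0$, with $\sum_j\delta_j\le(1-1/K)N$ and $\sum_j\delta_j^2\le N$. For $0\le\mu\le K$ put $\alpha=\mu\delta/N$ and $\bar b=b+\|\alpha\|_1-\mu$. Then $\Psi(a+\alpha,b)\le\Psi(a,\bar b)+o(N)$.*

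*Proof.* Write the extra signal as $\sqrt\mu\,u$, where $u_j=(\delta_j/N)^{1/2}g_j$ and $g$ is standard normal. Let $\mathcal E$ be the event $\max_k|\sum_{j\le k}(g_j^2-1)|\le N^{2/3}$. Kolmogorov's inequality gives $\Pr(\mathcal E)\to1$. On $\mathcal E$, summation by parts gives
$$\Big|\sum_jh_j(g_j^2-1)\Big|\le h_1N^{2/3}\quad\text{whenever }h_1\ge\dots\ge h_P\ge0.\tag{S.3}$$
For large $N$ it follows that $\|u\|^2\le1-1/(2K)$ and $b_u:=b+\mu\|u\|^2-\mu=\bar b+O(N^{-1/3})$ on $\mathcal E$.

*Step 1: moving the signal into the design.* Condition on $\theta$ and on $g\in\mathcal E$. Each coordinate of the residual $Z(v+\sqrt\mu\,u)+\sqrt b\,\xi$ is a Gaussian process in $v$ with covariance
$$(v+\sqrt\mu\,u)^\top(v'+\sqrt\mu\,u)+b=v^\top(I-uu^\top)v'+b_u+\ell(v)\ell(v'),$$
where $\ell(v)=u^\top v+\sqrt\mu$. Lemma S.2 with $w=\big((I-uu^\top)^{1/2}v,\sqrt{b_u}\big)$ and $\ell_0=0$ removes the last term, at an average cost of $C\log N$. Replacing $b_u$ by $\bar b$ costs $CN^{2/3}$. Using $L\le0$ off $\mathcal E$, we conclude that
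$$\Psi(a+\alpha,b)\le\Pr(\mathcal E)\ \mathbb E\,L(\widetilde Z,\widetilde Z\theta+\sqrt{\bar b}\,\xi)+o(N).\tag{S.4}$$
Here $u$ is drawn conditionally on $\mathcal E$. Given $u$, the rows of $\widetilde Z$ are iid $\operatorname{Normal}(0,I-uu^\top)$.

*Step 2: a second moment bound.* Let $\mathcal R$ be the density of the law of $\widetilde Z$ relative to that of $Z$. Let $u'$ be an independent copy of $u$, built from $g'$, with corresponding event $\mathcal E'$. For one row, the expected product of the two density ratios is $\det(I-uu^\top u'u'^\top)^{-1/2}$. Hence
$$\mathbb E\,\mathcal R(Z)^2=\mathbb E\big[e^{NJ(q)}\mid\mathcal E\cap\mathcal E'\big],\qquad q=u^\top u',\qquad J(q)=-\tfrac12\log(1-q^2)=\sum_{n\ge1}\frac{q^{2n}}{2n}.$$
The conjugate $J^*(t)=\sup_{|q|<1}\{tq-J(q)\}$ is 1-Lipschitz, and $|q|\le1-1/(2K)$ on $\mathcal E\cap\mathcal E'$. On this event, therefore,
$$e^{NJ(q)}\le e^2\sum_te^{Ntq-NJ^*(t)},$$
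where $t$ runs over a grid of mesh $1/N$ in $[-2K,2K]$.

Fix such a $t$. Define $q_j\in(-1,1)$ by $q_j/(1-q_j^2)=t\delta_j$, and set $h_j=t\delta_jq_j$. The $h_j$ are nonnegative, bounded and nonincreasing, and $1+h_j=1/(1-q_j^2)$. By (S.3),
$$\begin{aligned}\mathbb E\big[e^{Ntq};\,\mathcal E\cap\mathcal E'\big]&\le e^{CN^{2/3}}\prod_j\mathbb E\exp\{t\delta_jg_jg_j'-h_j(g_j^2+g_j'^2-2)/2\}\\&=e^{CN^{2/3}}\exp\sum_j\{t\delta_jq_j-J(q_j)\}.\end{aligned}$$

Let $\bar q=N^{-1}\sum_j\delta_jq_j\in(-1,1)$. The two constraints on $\delta$ imply $N^{-1}\sum_j\delta_j^p\le1$ for every $p\in[1,2]$. Hölder's inequality with $p=2n/(2n-1)$ then gives $\bar q^{2n}\le N^{-1}\sum_jq_j^{2n}$ for every $n\ge1$. Thus $\sum_jJ(q_j)\ge NJ(\bar q)$, and the sum in the last display is at most $NJ^*(t)$. Summing over the grid proves $\mathbb E\,\mathcal R(Z)^2\le e^{CN^{2/3}}$.

*Step 3: change of measure.* By Cauchy–Schwarz and Lemma S.1,
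$$\Pr\big\{L(\widetilde Z,\widetilde Z\theta+\sqrt{\bar b}\,\xi)>\Psi(a,\bar b)+N^{6/7}\big\}\le C\exp(CN^{2/3}-cN^{5/7})\to0 .$$
Since $L\le0$ and $|\Psi|\le CN$, the right side of (S.4) is at most $\Psi(a,\bar b)+o(N)$. ∎

*Proof of the proposition.* We apply the lemmas with a larger $K$. Cut the segment from $(s,b)$ to $(s',b')$ into a fixed number of equal pieces, dividing $\varepsilon$ accordingly. We may then assume that $|s-s'|$ is small enough for every noise variance below to exceed $1/2$. By (S.2), it suffices to show that $F(s,b)\le F(s',b'')+o(N)$ for some bounded $b''\ge b'+\varepsilon/2$.

(a) Lemma S.3 gives this with $b''=b-(s'-s)\operatorname{tr}\Sigma/P$.

(b) Put $h=(s-s')/P$, fix $\varepsilon_1\in(0,1)$, and recall (S.1). Starting from $a=s'\lambda/P+h\lambda$, we make three moves. None lowers $\Psi$ by more than $o(N)$.

1. Lemma S.3 adds $h\zeta$ to $a$ and subtracts $h\|\zeta\|_1$ from $b$. Now $a=s'\lambda/P+ht_0\mathbf 1+h\sigma\delta^*$.
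2. Lemma S.5, with $\delta=\sigma\delta^*/(\sigma+\varepsilon_1)$ and $\mu=hN(\sigma+\varepsilon_1)$, removes $h\sigma\delta^*$ from $a$ and adds $h\sigma\|\delta^*\|_1-\mu$ to $b$. Its hypotheses hold because $\delta^*\in\mathcal C_N$, $\sigma\le\lambda_1$, and $\sigma\delta_j^*=(\lambda_j-t_0)_+$.
3. Lemma S.4 removes $ht_0\mathbf 1$ from $a$ and adds $ht_0(P-N)$ to $b$.

The final noise variance is
$$b''=b+h(\operatorname{tr}\Sigma-V_N-N\varepsilon_1)=b+(s-s')\{\kappa-\varepsilon_1/r+o(1)\}.$$
This exceeds $b'+\varepsilon/2$ when $\varepsilon_1$ is small and $N$ is large.

(c) Take instead $t_0=\lambda_{N+1}$, or $t_0=0$ if $P\le N$, and set $\zeta=(t_0\mathbf 1-\lambda)_+$. The convolution of a log-concave measure with a Gaussian has a log-concave density (Prékopa, 1973), so $L$ is concave in $y$. Jensen's inequality gives $\Psi(a+\alpha,b)\le\Psi(a,b)$ for all $\alpha\ge0$. Use this in place of move 2 to remove $h(\lambda-t_0\mathbf 1)_+$. The final noise variance is
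$$b''=b+h\sum_{j>N}\lambda_j=b+(s-s')\{\kappa_{\rm lc}+o(1)\}.\qquad∎$$

## S.3 Proofs of Theorems 1 and 2

Call an event *overwhelming* if its complement has probability at most $Ce^{-cN}$.

**Reduction to a bounded set.** Put $d=\gamma-\gamma_0$ and $\theta_d=\Lambda^{1/2}\Gamma^\top(\beta_0-d\phi)$. The residual at $(\gamma,\beta)$ is $\rho=Z(\theta_d-\beta)+\xi-d\nu$. The event
$$\mathcal G=\{\|Z\|,\|\xi\|,\|\nu\|\le C\sqrt N,\ \ \|\beta_0\|,\|\phi\|\le C\}$$
is overwhelming. On $\mathcal G$, and for $(\gamma,\beta)$ in a fixed bounded set, the log likelihood is at least $-CN$ and is $CN$-Lipschitz in $\gamma$. By PM, the normalizing constant of the posterior is at least $e^{-CN}$ on $\mathcal G$.

Let $U=2+d^2+\|\theta_d-\beta\|^2$. Then $\mathbb E(e^{-\|\rho\|^2/2}\mid\beta_0,\phi)=U^{-N/2}$. For either type of ignorable prior,
$$\mathbb E\int U^{N/2-1}e^{-\|\rho\|^2/2}\,d\Pi\le\int\frac{d\Pi}{2+d^2}\le3 .$$
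By Markov's inequality, the posterior mean of $U^{N/2-1}$ is at most $e^{CN}$ on an overwhelming event. There the posterior mean of $U\,1\{U>U_0\}$ is at most $e^{CN}U_0^{2-N/2}\le e^{-N}$, for a large constant $U_0$.

On $\mathcal G$, the set $\{U\le U_0\}$ lies in $\mathcal B=\{|\gamma|\le R,\ \|\beta\|\le R\}$ for any large enough constant $R$. Since $1+|d|\le U$, the complement of $\mathcal B$ contributes at most $e^{-N}$ to posterior probabilities and to the posterior mean of $d$. We may therefore restrict the prior to $\mathcal B$. This preserves both product form and log-concavity.

**Proof of Theorem 1.** Write $B_-=B(\kappa)$ and $B_+=B(\widetilde\lambda)$, so that $B_-\le B_+\le\omega_0$. Take $R>|\gamma_0+B_\pm|+1$. The posterior density of $d$ is proportional to $e^{L_d}$, where $L_d=L(Z,Z\theta_d+\xi-d\nu)$ has mean $f(d)=F\{s(d),b(d)\}$. We combine (2) with Proposition 2.

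- If $d\le B_--\varepsilon$, then $s(B_-)\le s(d)$. Case (b) gives $f(B_-)\ge f(d)+cN$.
- If $d\ge B_++\varepsilon$ and $s(B_+)\ge s(d)$, case (a) gives $f(B_+)\ge f(d)+cN$.
- If $d\ge B_++\varepsilon$ and $s(B_+)<s(d)$, case (b) gives the same bound, because $(d-B_-)^2-(B_+-B_-)^2\ge\varepsilon^2$.

Both $f$ and, on $\mathcal G$, the map $d\mapsto L_d$ are $CN$-Lipschitz. Lemma S.1 on a fixed finite grid shows that $\sup_d|L_d-f(d)|\le cN/4$ is an overwhelming event. On its intersection with $\mathcal G$, for $d\notin I_\varepsilon$,
$$L_d\le\max_\pm L_{B_\pm}-cN/2,\qquad\text{while}\qquad\int e^{L_x}\,dx\ge N^{-1}\exp\Big(\max_\pm L_{B_\pm}-C\Big).$$
The posterior mass outside $I_\varepsilon$ is thus exponentially small. Since $d$ is bounded on $\mathcal B$, applying this with $\varepsilon/2$ gives the claim about $\widetilde\gamma$. For log-concave $\pi$, replace $\kappa$ by $\kappa_{\rm lc}$ and case (b) by case (c). ∎

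**Proof of Theorem 2.** Choose one $R$ for both processes. It suffices to show that the posterior mass of $\{\gamma\le\bar\gamma-\varepsilon\}$ is exponentially small under $\mathbb E_+$, or that the mass of $\{\gamma\ge\bar\gamma+\varepsilon\}$ is exponentially small under $\mathbb E_-$.

Partition the intersections of these two sets with $[-R,R]$ into finitely many *left* and *right* intervals $I$ of length at most $t$. The constant $t$ is chosen below. Discard the intervals for which $m_I=\Pi(\gamma\in I,\|\beta\|\le R)$ is zero. If no interval remains on one side, we are done.

Let $\pi_I$ be the prior law of $\beta$ given $\{\gamma\in I,\|\beta\|\le R\}$, and let $F_I$ be the corresponding function $F$. Choose a point $\bar\gamma+x_I\in I$. With $s(\cdot)$ evaluated at $\omega_0=\omega$, set
$$g_I^\pm=\log m_I+F_I\{s(D\pm x_I),\ b(D\pm x_I)\}.$$
The values of $s$ and $b$ are unchanged when $d$ and $\omega_0$ both change sign. Hence, by Lemma S.1 and the Lipschitz bound in $\gamma$, the unnormalized posterior mass of $I$ under process $\pm$ is $\exp\{g_I^\pm+O(tN)\}$ on an overwhelming event.

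For $x\ge\varepsilon$ we have $s(D+x)\le s(D-x)$, since $D<\omega$. By (2), passing from $d=D-x$ to $d=D+x$ lowers $b(d)+\kappa s(d)$ by $4x(1+\tau^2\kappa)\{B(\kappa)-D\}$. Proposition 2(b) therefore gives
$$g_I^-\ge g_I^++cN\ \text{ for left }I,\qquad g_I^+\ge g_I^-+cN\ \text{ for right }I .$$
The constant $c$ does not depend on $t$, because the proposition is uniform in the prior. Taking maxima and adding,
$$\Big(\max_{\rm right}g_I^+-\max_{\rm left}g_I^+\Big)+\Big(\max_{\rm left}g_I^--\max_{\rm right}g_I^-\Big)\ge2cN .$$
One of the two differences is at least $cN$. Choosing $t$ so that the $O(tN)$ errors are below $cN/4$ completes the proof. ∎

## S.4 Proof of Theorem 3

*Step 1: choice of $\delta$.* For small $\varepsilon_1>0$ and $x\in[0,1-2\varepsilon_1]$, consider
$$\delta_j=x\min(\delta_j^*,1/\varepsilon_1)+\varepsilon_1\min(1,N/P).$$
By convexity, $\delta\in(1-\varepsilon_1)\mathcal C_N$. Truncation lowers $\lambda^\top\delta^*$ by at most $\lambda_1\varepsilon_1\sum_j\delta_j^{*2}\le\lambda_1\varepsilon_1N$. As $x$ varies, $\lambda^\top\delta$ therefore runs from $O(\varepsilon_1N)$ to $V_N-O(\varepsilon_1N)$. For some fixed $\varepsilon>0$ and all large $N$, we can thus arrange
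$$\frac1P\sum_j\lambda_j(1-\delta_j)=k,\qquad\varepsilon\le\delta_j\le\frac1\varepsilon,\qquad\max\Big(\sum_j\delta_j,\ \sum_j\delta_j^2\Big)\le(1-\varepsilon)N .$$
If $k>\kappa_{\rm lc}$, use $1\{j\le N\}$ in place of $\delta_j^*$. Then $\delta_j\le1$ and (3) is log-concave.

*Step 2: positive definiteness.* We use Gordon's min-max inequality (see Thrampoulidis et al., 2015) in the following form. Let $G,g,h$ have iid standard normal entries, let $\mathcal S$ be a compact set of unit vectors, and let $\psi$ be continuous. Then, for every $z$,
$$\Pr\Big[\min_{w\in\mathcal S}\{\|Gw\|+\psi(w)\}<z\Big]\le2\Pr\Big[\min_{w\in\mathcal S}\{\|g\|+h^\top w+\psi(w)\}\le z\Big].$$

Take $G=[Z,\xi]$, $w=(v,v_0)$ and $\psi(w)=\frac{\sqrt N}2\sum_jv_j^2/\delta_j$, with sums over $1\le j\le P$. With $v_j^*=-\delta_jh_j/\sqrt N$, the objective on the right is
$$\|g\|+h_0v_0-\frac1{2\sqrt N}\sum_j\delta_jh_j^2+\frac{\sqrt N}2\sum_j\frac{(v_j-v_j^*)^2}{\delta_j}.$$
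The first three terms equal $(N+T)/(2\sqrt N)+O_p(1)$, uniformly in $w$, and the last is nonnegative. With probability tending to one, $\|v^*\|^2\le1-\varepsilon/2$. The last term is then at least $c\sqrt N$ on unit vectors with $v_0=0$.

Apply the inequality to that set and to the whole sphere. Use $y^2\ge2Ty/\sqrt N-T^2/N$ with $y=\|Gw\|$, and rescale. With probability tending to one, for all $v\in\mathbb R^P$,
$$\|Zv\|^2+\sum_jp_jv_j^2\ge cN\|v\|^2,\qquad\|Zv+\xi\|^2+\sum_jp_jv_j^2\ge T-2N^{3/4}(1+\|v\|^2).$$

The first bound says that $M=Z^\top Z+\operatorname{diag}(p)\succeq cNI$. Hence $Q=I-ZM^{-1}Z^\top$ has bounded norm. Evaluating the second bound at $v=-M^{-1}Z^\top\xi$, whose norm is $O_p(1)$, gives $\xi^\top Q\xi\ge T-o_p(N)$. So $t=\operatorname{tr}Q$ satisfies
$$T-o_p(N)\le t\le N.\tag{S.5}$$

*Step 3: traces.* We use the standard leave-one-out argument. Let $z_j$ be column $j$ of $Z$, let $Q_j$ be $Q$ computed without that column, and put $t_j=z_j^\top Q_jz_j$. Block inversion gives
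$$(M^{-1})_{jj}=\frac1{p_j+t_j},\qquad Q=Q_j-\frac{Q_jz_jz_j^\top Q_j}{p_j+t_j}.$$
Principal submatrices of $M$ inherit its lower bound. Thus, with probability tending to one, $\|Q_j\|\le C$, $p_j+t_j\ge cN$ and $|\operatorname{tr}Q_j-t|\le C$ for all $j$. Since $Q_j$ is independent of $z_j$, concentration of Gaussian quadratic forms and a union bound give $\max_j|t_j-t|=o_p(N)$.

Next, $t=N-\operatorname{tr}(M^{-1}Z^\top Z)=N-\sum_jt_j/(p_j+t_j)$. This says that $\varphi(1/t)=N+o_p(N)$, where
$$\varphi(x)=\frac1x+\sum_j\frac1{1+p_jx}.$$
The function $\varphi$ is convex on $(0,1/T]$, with $\varphi(1/T)=N$ and $\varphi'(1/T)=-T(N-\sum_j\delta_j^2)\le-\varepsilon^2N^2$. For $T\le t\le N$ it follows that $\varphi(1/t)\ge N+\varepsilon^2(t-T)$. Together with (S.5), this gives $t=T+o_p(N)$. Uniformly in $j$,
$$z_j^\top Qz_j=\frac{p_jt_j}{p_j+t_j}=T(1-\delta_j)+o_p(N).$$
Hence $P^{-1}\operatorname{tr}(QZ\Lambda Z^\top)=Tk+o_p(N)$.

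*Step 4: the posterior.* Given $Z$, the vectors $\mathbf A$ and $\mathbf Y-\gamma_0\mathbf A$ are centered and jointly normal, with covariance of norm $O_p(1)$. The variance of $\mathbf A$ is $I+\tau^2Z\Lambda Z^\top/P$, and the cross-covariance is $\omega_0\tau^2Z\Lambda Z^\top/P$. Therefore
$$\mathbf A^\top Q\mathbf A=T(1+\tau^2k)+o_p(N),\qquad\mathbf A^\top Q(\mathbf Y-\gamma_0\mathbf A)=T\omega_0\tau^2k+o_p(N).$$

First omit the indicator in (3). With probability tending to one, $M$ and its Schur complement $\mathbf A^\top Q\mathbf A$ are positive definite, so the resulting posterior is a proper normal law. Under it, $\gamma$ has mean
$$\mathbf A^\top Q\mathbf Y/\mathbf A^\top Q\mathbf A=\gamma_0+B(k)+o_p(1)$$
and variance $O_p(1/N)$, because $T\ge\varepsilon N$.

Given $\gamma$, the vector $\beta$ is $\operatorname{Normal}\{M^{-1}Z^\top(\mathbf Y-\gamma\mathbf A),\,M^{-1}\}$. We have $\|M^{-1}\|\le C/N$, and on $\mathcal G$ we have $\|\mathbf Y-\gamma\mathbf A\|\le C\sqrt N$ for bounded $\gamma-\gamma_0$. So there is $R$, common to all $\gamma_0$ and all points of $\Theta$, such that the posterior probability of $\{\|\beta\|\le R\}$ tends to one in probability.

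The posterior under (3) is this normal law conditioned on $\{\|\beta\|\le R\}$. Conditioning multiplies the second moment of $\gamma-\gamma_0-B(k)$ by at most $1+o_p(1)$, so that moment tends to zero in probability. ∎
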